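# Why-Provenance for Linear Datalog Realizes Every Nontrivial NP Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why-provenance explains an answer to a Datalog query by the sets of database facts that its proof trees use. Calautti, Livshits, Pieris and Schneider proved that recognizing such a set is in NP for every fixed query, and NP-hard for some linear query. They asked for a complete classification in the form of a dichotomy. We determine which complexities occur, up to polynomial-time many-one equivalence: every nontrivial problem in NP is equivalent to the why-provenance problem of a linear query whose predicates have arity at most two. Hence, if P ≠ NP, there is no dichotomy between P and NP-completeness. Under the same assumption, we show that the dichotomy fails, and tractability is undecidable, already for regular path queries with node tests, which are linear and monadic. The arity cannot be lowered further: if all intensional predicates are nullary, the problem is in AC⁰.

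## 1 Introduction

Datalog is the standard rule language for recursive queries (Abiteboul, Hull, and Vianu 1995). An answer to a Datalog query is justified by a proof tree, whose leaves are database facts. The *why-provenance* of the answer, a notion that goes back to Buneman, Khanna, and Tan (2001), is the family of all sets of facts that arise as the leaves of such a tree.

Calautti et al. (2024a) studied the problem $\mathsf{Why}[Q]$ of deciding, for a fixed query $Q$, whether a given set of facts belongs to this family. Their main theorem says that $\mathsf{Why}[Q]$ is always in NP, and is NP-hard for a particular linear query. For non-recursive queries they obtained membership in AC⁰. They left open a dichotomy covering all queries.

Subsequent work has considered minimal supports and multiplicities (Calautti et al. 2024b), diverse sets of explanations (Calautti, Milani, and Pieris 2026), and the connection with causality (Thapa and Staab 2026). To our knowledge, none of it classifies individual queries. For restricted recursion, such a classification looks plausible. Evaluation of monadic disjunctive Datalog has a decidable dichotomy (Feier, Kuusisto, and Lutz 2017), and regular path queries have trichotomies under simple-path and trail semantics (Bagan, Bonifati, and Groz 2013; Martens, Niewerth, and Popp 2019).

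***Main Research Question:*** *Which complexities can $\mathsf{Why}[Q]$ have, and does monadic recursion admit a dichotomy?*

**Our Contribution.** As in the main theorem of Calautti et al. (2024a), we consider arbitrary proof trees.

- Every nontrivial problem in NP is polynomial-time many-one equivalent to $\mathsf{Why}[Q]$ for a linear query $Q$ with predicates of arity at most two (Theorem 2). Together with the known upper bound, this describes the possible complexities exactly. The known lower bound is the special case of SAT.
- Regular path queries with node tests realize list 3-colouring under every polynomial-time computable padding scheme (Theorem 5). Consequently, if P ≠ NP, some of these linear monadic queries have NP-intermediate why-provenance, and their tractability is undecidable (Corollary 9).
- With nullary intensional predicates, the problem is in AC⁰. Moreover, if deterministic and nondeterministic double-exponential time differ, path queries do not realize every NP degree (Section 6).

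The difficulty lies in the reductions *from* $\mathsf{Why}[Q]$. The input need not be an intended encoding, and Datalog has neither negation nor inequality with which to check it.

Encoding computations in order to rule out a dichotomy is an idea of Feder and Vardi (1998). It was developed for ontology-mediated queries, using grids, by Lutz and Wolter (2016) and Hernich et al. (2018). From Calautti et al. (2024a) we take the idea of representing a clause by a fact that only a satisfying assignment can use.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$.

**Datalog.** A *database* is a finite set of facts. A *program* $\Sigma$ is a finite set of constant-free rules
$$R_0(\bar x_0)\leftarrow R_1(\bar x_1),\dots,R_n(\bar x_n),$$
where $n\ge1$ and every head variable occurs in the body. Predicates that occur in heads are *intensional*. The others are *extensional*, and databases use only these. A *query* is a pair $Q=(\Sigma,R)$ with $R$ intensional. It is *linear* if each body has at most one intensional atom, and *monadic* if all intensional predicates are unary.

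**Proof Trees.** A *proof tree* of a fact $\alpha$ over $D$ is a finite tree labelled with facts. Its root is labelled $\alpha$, its leaves are labelled with facts of $D$, and each inner node forms a ground instance of a rule with its children. Its *support* is the set of its leaf labels.

**Reductions.** We write $K\equiv K'$ if the two problems reduce to each other by polynomial-time many-one reductions. A problem is *nontrivial* if it has both yes- and no-instances. A reduction "answers yes" or "answers no" by returning a fixed instance of that kind.

## 3 Why-Provenance for Datalog Queries

**Definition 1 (Why-Provenance).** For $Q=(\Sigma,R)$, the family $\mathsf{why}(\bar t,D,Q)$ consists of the supports of all proof trees of $R(\bar t)$ over $D$.

> **PROBLEM:** $\mathsf{Why}[Q]$
>
> **INPUT:** A database $D$, a tuple $\bar t$, and $D'\subseteq D$.
>
> **QUESTION:** Is $D'\in\mathsf{why}(\bar t,D,Q)$?

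The facts outside $D'$ play no role, so we assume $D'=D$. We call $(D,\bar t)$ *accepted* if some proof tree of $R(\bar t)$ has support exactly $D$. We omit $\bar t$ when $R$ is nullary.

## 4 Linear Queries

Our first result is the following.

**Theorem 2.** *For every nontrivial $K\in\mathrm{NP}$ there is a linear Datalog query $Q$, all of whose predicates have arity at most two, such that $\mathsf{Why}[Q]\equiv K$.*

The database will store a computation that produces a CNF formula, together with one fact per clause. Two kinds of deviation could make the problem harder than $K$: the database may offer conflicting versions of the computation, or it may omit clauses. The query is designed so that both cases are easy. The lemmas of this section are proved in Appendix A.

**Histories.** By the Cook–Levin theorem, there is a polynomial-time map $x\mapsto\varphi_x$ such that $x\in K$ iff the CNF formula $\varphi_x$ is satisfiable. Suppose that $\varphi_x$ has $n\ge1$ variables and $m\ge1$ clauses. Its *table* lists, with suitable punctuation, the following *blocks* from $\{0,1\}^m$:

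- for $i\in[n]$ and $b\in\{0,1\}$, the block $u_i^b$, whose $j$-th bit is 1 iff setting variable $i$ to $b$ satisfies clause $j$;
- for $j\in[m]$, the block $z_j=1^{j-1}01^{m-j}$.

Fix a deterministic polynomial-time one-tape Turing machine that, on input $x$, halts with this table on its tape. A *history of $x$* is a word $C_0\#C_1\#\cdots\#C_r\dashv$ listing the configurations of that computation, padded with blanks to a common length. Let $\Gamma$ be the alphabet of histories.

**Two-Head Machines.** A *two-head machine* has a nondeterministic finite control and two heads, both initially at position 0 of a word $w$. Each transition executes one of three instructions:

- *advance* a head over a letter $a$, from position $j$ to $j+1$, provided that $w_{j+1}=a$;
- *reset* a head to position 0;
- *collect* the current position of head 2, and then reset that head.

We require that the control accept only after some head has read $\dashv$. We also require that it never advance a head that has read $\dashv$ before resetting it.

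**Lemma 3.** *There is a two-head machine $\mathcal M$ with the following behaviour on words $w$ whose only $\dashv$ is their last letter.*

1. *If $w$ is not a history, then $\mathcal M$ has no accepting run.*
2. *Let $w$ be a history of $x$, where $\varphi_x$ has $m$ clauses. A finite multiset is the multiset of positions collected by some accepting run iff its elements lie in $[m]$, and either $x\in K$ or some element of $[m]$ is missing from it.*

**The Linear Datalog Query.** The extensional predicates are the unary $S$ and $\mathit{Cl}$, and a binary $E_a$ for each $a\in\Gamma$. Each state $q$ of $\mathcal M$ gives a binary predicate $P_q$. For the initial state $q_0$ and each accepting state $q_f$, we have the rules
$$P_{q_0}(x,y)\leftarrow S(x),S(y)\qquad\qquad \mathit{Ans}\leftarrow P_{q_f}(x,y).$$
A transition from $q$ to $q'$ gives one of the following rules, or the analogue of one of the first two for head 2:
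$$\begin{aligned}
P_{q'}(x',y)&\leftarrow P_q(x,y),E_a(x,x') &&\text{(advance head 1)}\\
P_{q'}(x',y)&\leftarrow P_q(x,y),S(x') &&\text{(reset head 1)}\\
P_{q'}(x,y')&\leftarrow P_q(x,y),\mathit{Cl}(y),S(y') &&\text{(collect).}
\end{aligned}$$
The remaining rules detect conflicts and absorb unused facts:
$$\begin{aligned}
\mathit{Eq}(x,y)&\leftarrow S(x),S(y)\\
\mathit{Eq}(x',y')&\leftarrow \mathit{Eq}(x,y),E_a(x,x'),E_a(y,y') &&(a\neq{\dashv})\\
\mathit{Bad}&\leftarrow \mathit{Eq}(x,y),E_a(x,x'),E_b(y,y') &&(a\ne b)\\
\mathit{Bad}&\leftarrow \mathit{Bad},\mathit{Cl}(x)\\
\mathit{Ans}&\leftarrow \mathit{Bad}\\
\mathit{Ans}&\leftarrow \mathit{Ans},S(x)\\
\mathit{Ans}&\leftarrow \mathit{Ans},E_a(x,y) &&(a\in\Gamma).
\end{aligned}$$
Let $Q$ be this program with answer predicate $\mathit{Ans}$. It is linear, and all its arities are at most two.

**Arbitrary Databases.** A *rooted walk* in $D$ starts at a constant in $S$ and follows facts $E_a$, with $\dashv$ occurring at most as the last letter of its label. We call $D$ *conflicting* if two rooted walks have labels neither of which is a prefix of the other. This holds exactly when $\mathit{Bad}$ is derivable, so it can be tested in polynomial time.

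**Lemma 4.** *Every conflicting database is accepted. If $D$ is not conflicting, then the following hold.*

1. *At most one label $w$ of a rooted walk ends in $\dashv$, and it can be found in polynomial time. If there is none, or if $w$ is not a history, then $D$ is not accepted.*
2. *Let $w$ be a history of $x$, where $\varphi_x$ has $m$ clauses. For $\mathit{Cl}(c)\in D$, put*
$$\mathsf{pos}(c)=\{j\in[m]\mid\text{some rooted walk of length } j \text{ ends in } c\}.$$
*Then $D$ is accepted iff one can choose $j(c)\in\mathsf{pos}(c)$ for all such $c$ so that $x\in K$ or the chosen values do not exhaust $[m]$.*

**Completing the Proof of Theorem 2.** Given $x$, compute a history $w$ of polynomial length, and let
$$D_x=\{S(0)\}\cup\{E_{w_j}(j-1,j)\mid j\in[|w|]\}\cup\{\mathit{Cl}(j)\mid j\in[m]\}.$$
This database is not conflicting, and $\mathsf{pos}(j)=\{j\}$ for $j\in[m]$. By Lemma 4, it is accepted iff $x\in K$.

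Conversely, given $D$, we either obtain the answer directly from Lemma 4, or compute $x$ and the sets $\mathsf{pos}(c)$. In the latter case we proceed as follows.

- If some $\mathsf{pos}(c)$ is empty, we answer no.
- Otherwise, if for some $j\in[m]$ no set $\mathsf{pos}(c)$ equals $\{j\}$, then all choices can avoid $j$, and we answer yes.
- Otherwise every choice exhausts $[m]$. Then $D$ is accepted iff $x\in K$, and we output $x$. ∎

## 5 Path Queries

The preceding construction uses two heads to compare distant parts of the database. We now consider queries that follow a single walk with finite memory. A *path query* is a query whose rules have the forms
$$P(x)\leftarrow U(x),\qquad P(x)\leftarrow P'(x),U(x),\qquad P(y)\leftarrow P'(x),E(x,y),$$
where $P,P'$ are intensional and $U,E$ are extensional. Path queries are linear and monadic.

They can also be described by automata. A *trace* starts at a constant and performs a sequence of *tests* and *moves*. A test uses a unary fact on the current constant, and a move follows a binary fact. The *label* of the trace is its sequence of predicates.

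Let $L$ be a nonempty regular language whose words start with a unary predicate. Take a trimmed automaton for $L$ with one final state and no transition into its initial state, and read its transitions as rules. This gives a path query $Q_L$. A pair $(D,t)$ is accepted iff some trace with label in $L$ ends in $t$ and uses exactly the facts of $D$.

For $g:\mathbb N\to\mathbb N$, consider the following padded form of list 3-colouring.

> **PROBLEM:** $\mathsf{Col}[g]$
>
> **INPUT:** A graph $H$, lists $\Lambda(v)\subseteq\{1,2,3\}$, and a number $N$ in unary.
>
> **QUESTION:** Does $H$ have at most $g(N)$ vertices and a proper colouring from its lists?

We allow the empty graph, so this problem is always nontrivial.

**Theorem 5.** *Let $g(N)$ be computable in time polynomial in $N$. There is a path query $Q$ with $\mathsf{Why}[Q]\equiv\mathsf{Col}[g]$. It can be constructed effectively from a polynomial-time machine for $g$.*

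A trace will make two passes through the database. The passes communicate only through the requirement that every fact be used. Each vertex of $H$ will be represented by a picture certifying that its number is at most $g(N)$. The lemmas of this section are proved in Appendix B.

### 5.1 The Query

**Pictures.** A *domino system* consists of a finite set $\Theta$, binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on $\Theta$, and five subsets of $\Theta$. The members of these subsets are called *left*, *right*, *top*, *bottom* and *flagged*.

A *picture* is a nonempty rectangular array over $\Theta$ whose horizontal and vertical neighbours satisfy $\mathit{Hor}$ and $\mathit{Ver}$, respectively. Its left, right, top and bottom dominoes must be exactly the entries on the corresponding border.

**Lemma 6.** *From a polynomial-time machine for $g$ one can construct a domino system with the following properties.*

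1. *Dominoes related by $\mathit{Hor}$ agree on being top and on being bottom. Dominoes related by $\mathit{Ver}$ agree on being right.*
2. *Every picture has exactly one flagged entry. Its column number $n$, called the* index *of the picture, satisfies $n\le g(N)$ for some $N$ not exceeding the width.*
3. *If $1\le n\le g(N)$, then a picture of index $n$ can be built in time polynomial in $n+N$.*

A *line* is a nonempty sequence of dominoes, consecutive ones related by $\mathit{Hor}$, in which exactly the first is left and exactly the last is right. A *segment* is a nonempty sequence of lines, of which exactly the first is top and exactly the last is bottom, followed by any number of *ports* $\mathsf p,\mathsf q$. The lines of a segment need not form a picture.

A word is *well formed* if it is a nonempty concatenation of segments. Its segments begin exactly at the *corners*, that is, the dominoes that are both top and left.

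Well-formedness is a local condition. The first symbol must be a corner, and the last must be a port or a bottom right domino. Each consecutive pair $\theta\theta'$ must be of one of three kinds:

- $(\theta,\theta')\in\mathit{Hor}$, with $\theta$ not right and $\theta'$ not left;
- $\theta$ is right but not bottom, and $\theta'$ is left but not top;
- $\theta$ is a port or a bottom right domino, and $\theta'$ is a port or a corner.

**Two Passes.** A *letter* is a pair $(\theta,\tau)$ consisting of a *symbol* $\theta\in\Theta\cup\{\mathsf p,\mathsf q,\#\}$ and a *value* $\tau\in\{1,2,3,\triangleleft,\triangleright\}$. The first three values are *colours*, and the last two are *marks*. Let $A$ be the set of letters.

The extensional predicates are the unary $S$ and $U_a$ for $a\in A$, and the binary $E_1,E_2,J$. Put
$$c_1(\theta,\tau)=\{U_{(\theta,\tau)}\},\qquad c_2(\theta,\tau)=\{U_{(\theta,\sigma)}\mid\sigma\ne\tau\}.$$
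We also regard these sets as words, listed in a fixed order. The *code* of a pair of nonempty words $w_1=a_1\cdots a_k$ and $w_2=b_1\cdots b_l$ over $A$ is
$$S\;c_1(a_1)\,E_1\cdots E_1\,c_1(a_k)\;J\;c_2(b_1)\,E_2\cdots E_2\,c_2(b_l).$$

**The Language.** Let $L$ consist of the codes of all pairs $(w_1,w_2)$ of at least one of the following three kinds.

*Unbalanced pairs.* For some letter, its numbers of occurrences in $w_1$ and in $w_2$ differ modulo 3.

*Faulty pairs.* Each of the two words contains each mark exactly once. In both words, call the position of $\triangleleft$ by the name $u$ and that of $\triangleright$ by the name $v$. In $w_1$, the position $u$ must precede $v$, and their symbols must be dominoes $\theta_u,\theta_v$. Let $d$ be the number of symbols $\#$ strictly between $u$ and $v$ in $w_2$. One of the following must hold.

- **(F1)** Both $\theta_u$ and $\theta_v$ are left, and $d\neq0$.
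- **(F2)** In $w_1$, $v$ immediately follows $u$, and $\theta_u$ is not right. Moreover, $d\ne1$ or $v$ precedes $u$ in $w_2$.
- **(F3)** The factor of $w_1$ after $u$, up to and including $v$, contains exactly one left domino and no corner. Moreover, $d=0$ and $(\theta_u,\theta_v)\notin\mathit{Ver}$.
- **(F4)** Both $\theta_u$ and $\theta_v$ are flagged, and $d=0$.

*Colouring pairs.* All values are colours, and the symbols of $w_1$ form a well-formed word. Consecutive letters of $w_1$ have the same colour unless the second is a corner. Whenever $\mathsf p$ is immediately followed by $\mathsf q$ in $w_2$, their colours differ.

Each condition is a finite union of products of regular languages, so $L$ is regular. We take $Q=Q_L$.

A *run* on $(D,t)$ is a pair $(w_1,w_2)$, of any kind, together with a trace labelled by its code that ends in $t$ and uses exactly $D$. Thus a run consists of an $E_1$-walk and an $E_2$-walk, called its *passes*, with a letter attached to each visit of a constant. The input is accepted iff it has an unbalanced, a faulty or a colouring run.

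### 5.2 From Colouring to Why-Provenance

Let $(H,\Lambda,N)$ be given, with $V(H)=[k]$. The cases $k=0$ and $k>g(N)$ are answered directly. Otherwise, build a picture $\Pi_n$ of index $n$ for each $n\in[k]$, and create the following constants:

- one constant for each entry of each picture;
- for each edge $\{n,n'\}$ with $n<n'$, a $\mathsf p$-port of $n$, paired with a $\mathsf q$-port of $n'$;
- for each $n$ and each colour $\tau\notin\Lambda(n)$, a $\mathsf p$-port of $n$, paired with a *blocker* that carries exactly the predicates $c_2(\mathsf q,\tau)$;
- for each column number that occurs, a *delimiter* that carries exactly the predicates $c_2(\#,1)$.

An entry or port with symbol $\theta$ carries all five predicates $U_{(\theta,\tau)}$.

The $E_1$-facts form a simple path through $\Pi_1$ row by row, then the ports of 1, then $\Pi_2$, and so on. The $E_2$-facts form a simple path through all entries in column 1 of all pictures, a delimiter, all entries in column 2, a delimiter, and so on. This path continues through each $\mathsf p$-port followed by its partner. It ends with two extra copies of every blocker and every delimiter.

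We put $S$ on the start of the first path, join its end to the start of the second by $J$, and let $t$ be the end of the second.

Every run follows these two paths. At an entry or port, using all five facts forces the two passes to take the same letter, whose value is arbitrary. At blockers and delimiters the letter is forced, and these letters come in triples. Hence no run is unbalanced.

Marks can occur only at entries and ports, and they occur at the same constants in both passes. For two marked entries, $d$ is the distance between their column numbers, and an entry with a smaller column number comes earlier in $w_2$. Since the $\Pi_n$ are pictures with distinct indices, none of (F1)–(F4) holds. Hence no run is faulty.

Finally, the colouring runs correspond exactly to the proper list colourings of $H$. The reduction is therefore correct.

### 5.3 From Why-Provenance to Colouring

Let $(D,t)$ be arbitrary. A run can exist only if $D$ has exactly one $S$-fact $S(s_1)$ and exactly one $J$-fact $J(t_1,s_2)$, which we assume. Put $t_2=t$. Let $G_i$ be the digraph of the $E_i$-facts, whose vertices are their endpoints together with $s_i$ and $t_i$.

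Pass $i$ must be a *tour* of $G_i$, that is, a walk from $s_i$ to $t_i$ that traverses every edge. A tour exists iff the strongly connected components form a chain from that of $s_i$ to that of $t_i$, with exactly one edge from each to the next and no other edges between components. Every tour follows this chain. In particular, it visits each *acyclic* vertex, meaning a vertex on no cycle, exactly once.

Let $X(v)=\{U_a\mid U_a(v)\in D\}$. We call $v$ *shared* if it is an acyclic vertex of both $G_1$ and $G_2$, and $X(v)$ consists of the five predicates of one symbol $\theta$. At a shared vertex, both passes must take the same letter $(\theta,\tau)$, and $\tau$ is arbitrary. The reduction now has three steps.

• The ***first step*** shows that, unless there is an unbalanced run, letters can vary only at shared vertices.

**Lemma 7.** *In polynomial time one can decide whether $(D,t)$ has a run, and whether it has an unbalanced run. If it has a run but no unbalanced one, then for $i=1,2$:*

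- *(a) for each non-shared vertex $v$ of $G_i$, pass $i$ takes one fixed letter $f_i(v)$ at all visits of $v$ in all runs;*
- *(b) along every cycle of $G_i$, each letter occurs as $f_i(v)$ a multiple of three times.*

If there is no run, we answer no. If there is an unbalanced run, we answer yes. Otherwise, the runs are obtained by choosing any two tours and any values for the shared vertices. We compute tours $W_1,W_2$ of polynomial length.

• The ***second step*** shows that it suffices to consider $W_1$ and $W_2$. All tours of $G_i$ have the same first vertex, last vertex and set of consecutive pairs. Hence, for given values at the shared vertices, being a colouring run does not depend on the tours.

The same holds for being faulty. Applying (b) to a simple cycle, we see that a letter occurring in a component with a cycle occurs at three or more of its vertices. The marks of a faulty run therefore sit at acyclic vertices. The order of two acyclic vertices is the same in every tour. So is the number of occurrences of each symbol between them, once this number is capped at two, because a component with a cycle contributes either zero or at least three. These data and the symbols at the marks determine (F1)–(F4).

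The colours of unmarked vertices are irrelevant to faults. We can thus test for a faulty run by trying all ways of marking at most two shared vertices, and giving colour 1 to the others. If we find one, we answer yes.

If we find none, only colouring runs remain. We answer no if some fixed value is a mark, or if the symbols along $W_1$ are not well formed.

• The ***third step*** bounds the remaining freedom. Call a segment of $W_1$ *free* if all its vertices are shared.

**Lemma 8.** *Suppose that there is a run, that no run is unbalanced or faulty, that all fixed values are colours, and that $W_1$ is well formed. Then the number of free segments is at most $g(N)$ for some $N\le|W_1|$, where $|W_1|$ counts visits.*

**Completing the Proof of Theorem 5.** In a colouring run, each segment is monochromatic. A segment that is not free contains a fixed colour, which determines its colour. If it contains two different fixed colours, we answer no. Each shared vertex lies in exactly one segment, so only the colours of the free segments remain to be chosen.

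Each consecutive pair $\mathsf{pq}$ along $W_2$ imposes one inequality.

- If both colours are known, we check it and answer no if it fails.
- If exactly one is known, we delete that colour from the list of the free segment concerned. All lists are initially $\{1,2,3\}$.
- If both vertices lie in the same free segment, we answer no.
- Otherwise, we join the two free segments by an edge.

This yields a graph $H$ on the free segments, with lists $\Lambda$, that is list-colourable iff a colouring run exists. By Lemma 8, trying all $N\le|W_1|$ finds one with $|V(H)|\le g(N)$. We output $(H,\Lambda,N)$. ∎

### 5.4 Consequences

**Corollary 9.** *Assume that P ≠ NP.*

1. *There is a path query $Q$ for which $\mathsf{Why}[Q]$ is neither in P nor NP-complete.*
2. *Neither the set of path queries with $\mathsf{Why}[Q]\in\mathrm P$, nor the set of those for which $\mathsf{Why}[Q]$ is NP-complete, is recursively enumerable.*

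*Proof.* We use Ladner's theorem in the form given by its original proof (Ladner 1975; see also Downey and Fortnow 2003). If P ≠ NP and $C$ is NP-complete, then there is a set $B\subseteq\mathbb N$, decidable in polynomial time in unary, such that $C_B=\{x\in C\mid |x|\in B\}$ is neither in P nor NP-complete.

Let $C$ be list 3-colouring, with $n$-vertex instances encoded in $n^2+3n$ bits. Put $g(N)=N$ if $N^2+3N\in B$, and $g(N)=0$ otherwise. Then $C_B$ reduces to $\mathsf{Col}[g]$ by taking $N=n$. Conversely, an instance with $g(N)=0$ or with more than $g(N)$ vertices is answered directly, and any other instance is padded to $N$ vertices with isolated vertices that have full lists. Thus $\mathsf{Col}[g]\equiv C_B$, and Theorem 5 gives (1).

For a Turing machine $Z$, put $g_Z(N)=N$ if $Z$ halts on the empty input within $N$ steps, and $g_Z(N)=0$ otherwise. Put $g'_Z(N)=N-g_Z(N)$. If $Z$ halts, then $\mathsf{Col}[g_Z]$ is NP-complete, while $\mathsf{Col}[g'_Z]$ is in P because $g'_Z$ is bounded. If $Z$ does not halt, the roles are exchanged. Since Theorem 5 is effective, non-halting reduces to both sets in (2). ∎

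The lower bound for $g(N)=N$ does not need node tests. Turn every unary predicate into a binary one, and every unary fact of Section 5.2 into a loop. The traces are unchanged, so some ordinary regular path query has NP-complete why-provenance. Section 5.3 does not transfer in this way, because in an arbitrary input the new edges need not be loops.

## 6 Limits of the Constructions

The next two statements are proved in Appendix C. The first shows that intensional arity one is the least possible in Corollary 9.

**Proposition 10.** *If all intensional predicates of $Q$ are nullary, then $\mathsf{Why}[Q]$ is in AC⁰.*

The second shows that Theorem 2 is unlikely to hold for path queries. Here EE and NEE denote deterministic and nondeterministic double-exponential time, as in Bellare and Goldwasser (1994).

**Proposition 11.** *If EE ≠ NEE, then some nontrivial $K\in\mathrm{NP}$ is not equivalent to $\mathsf{Why}[Q]$ for any path query $Q$.*

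## 7 Conclusions

Up to polynomial-time equivalence, the nontrivial why-provenance problems of linear Datalog queries are exactly the nontrivial problems in NP. If P ≠ NP, this rules out a dichotomy between P and NP-completeness, and our second construction rules it out for linear monadic queries as well.

We leave open whether a dichotomy holds for regular path queries without node tests, or for why-provenance relative to unambiguous proof trees. We also do not know whether general monadic queries realize every nontrivial NP degree.

## References

- Abiteboul, S.; Hull, R.; and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.
- Bagan, G.; Bonifati, A.; and Groz, B. 2013. A trichotomy for regular simple path queries on graphs. arXiv:1212.6857.
- Bellare, M., and Goldwasser, S. 1994. The complexity of decision versus search. *SIAM J. Comput.* 23(1).
- Buneman, P.; Khanna, S.; and Tan, W. C. 2001. Why and where: A characterization of data provenance. In *ICDT*.
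- Calautti, M.; Livshits, E.; Pieris, A.; and Schneider, M. 2024a. The complexity of why-provenance for Datalog queries. *Proc. ACM Manag. Data* 2(2). arXiv:2303.12773.
- Calautti, M.; Livshits, E.; Pieris, A.; and Schneider, M. 2024b. Below and above why-provenance for Datalog queries. *Proc. ACM Manag. Data*. doi:10.1145/3695829.
- Calautti, M.; Milani, M.; and Pieris, A. 2026. Diverse why-provenance for Datalog queries. arXiv:2610.24707.
- Downey, R., and Fortnow, L. 2003. Uniformly hard languages. *Theor. Comput. Sci.* 298(2).
- Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1).
- Feier, C.; Kuusisto, A.; and Lutz, C. 2017. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. arXiv:1701.02231.
- Hernich, A.; Lutz, C.; Papacchini, F.; and Wolter, F. 2018. Dichotomies in ontology-mediated querying with the guarded fragment. arXiv:1804.06894.
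- Ladner, R. E. 1975. On the structure of polynomial time reducibility. *J. ACM* 22(1).
- Lutz, C., and Wolter, F. 2016. The data complexity of description logic ontologies. arXiv:1611.02453.
- Martens, W.; Niewerth, M.; and Popp, T. 2019. A trichotomy for regular trail queries. arXiv:1903.00226.
- Thapa, R. B., and Staab, S. 2026. Causality and minimal supports in recursive Datalog. arXiv:2607.16443.

## A Linear Queries

**Proof of Lemma 3.** We first show that head 1 can move left, at the cost of the position of head 2. Let $\ell=|w|$, and let head 1 be at position $j\ge1$. Reset head 2, and advance both heads until head 1 has read $\dashv$. Advance head 2 once more, to position $\ell-j+1$. Now reset head 1, and advance both heads until head 2 has read $\dashv$. Head 1 is then at position $j-1$.

The machine begins with the usual two-head check that $w$ is a history. One scan checks the format, including that the first configuration is initial and the last is halting. The heads then move in lockstep, one configuration apart, and check that each configuration is the successor of the previous one and has the same length. If the check succeeds, the last configuration contains the table of $\varphi_x$.

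To *probe* a block, the machine places head 1 just before it and resets head 2. It advances both heads in lockstep within the block, and stops after head 1 has read a nondeterministically chosen bit 1. It then collects, and moves head 1 back to the start of the block. A probe of $u$ thus collects an arbitrary position $j$ at which $u$ has a 1.

After the check, the machine chooses one of two modes, and then accepts.

- It selects one block $z_j$ and probes it any number of times. This collects exactly the multisets over $[m]\setminus\{j\}$.
- For $i=1,\dots,n$ in turn, it selects one of $u_i^0,u_i^1$ and probes it any number of times. This collects exactly the multisets of clauses satisfied by the selected assignment.

Every multiset over $[m]$ that misses an element can be collected in the first mode. A multiset containing all of $[m]$ can be collected iff $\varphi_x$ is satisfiable. ∎

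**Proof of Lemma 4.** If $D$ is conflicting, derive $\mathit{Bad}$ and absorb all $\mathit{Cl}$-facts. Then derive $\mathit{Ans}$ and absorb all other facts. Hence $D$ is accepted.

Suppose that $D$ is not conflicting. The labels of rooted walks are then linearly ordered by the prefix relation. A label $w$ that ends in $\dashv$ has no proper extension among them, so it is unique and all the others are prefixes of it. Breadth-first search finds $w$ if it exists.

Since $\mathit{Bad}$ is not derivable, every proof tree follows an accepting sequence of transitions of $\mathcal M$. Between resets, each head follows a rooted walk, and one of these walks ends in $\dashv$. Hence $w$ exists. Replacing the constant under each head by the number of steps since its last reset gives an accepting run on $w$. By Lemma 3, $w$ is a history. This proves (1).

For (2), suppose that a proof tree has support $D$. Each fact $\mathit{Cl}(c)$ is used by a collect instruction. Let $j(c)$ be the position at one such use. Lemma 3 shows that $j(c)\in\mathsf{pos}(c)$, and that these values miss an element of $[m]$ unless $x\in K$.

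Conversely, suppose that suitable values $j(c)$ are given. By Lemma 3, some accepting run on $w$ collects exactly the multiset of these values. Match its collect instructions with the constants $c$.

We lift this run to $D$ separately for each stretch between resets of a head. If the stretch ends with the collect instruction matched to $c$, use a rooted walk of length $j(c)$ that ends in $c$. Otherwise, use a prefix of a fixed rooted walk with label $w$. All these walks spell prefixes of $w$, so we obtain a derivation of $\mathit{Ans}$ that uses every $\mathit{Cl}$-fact. The last two rules absorb the remaining facts. ∎

## B Path Queries

**Proof of Lemma 6.** This is the standard encoding of computations by tilings. Take a deterministic polynomial-time machine, with one tape that is infinite to the right, that accepts $1^{n-1}2\,0^N$ iff $n\le g(N)$. We may assume that it accepts with its head on the first cell. The *content* of a cell is its tape symbol, together with the state if the head is there.

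A domino records the contents of a cell and of its two neighbours, with a border sign for a missing neighbour. It also has two bits, for top and bottom. It is left or right if it has the corresponding border sign.

The relation $\mathit{Hor}$ requires consistent overlaps and equal bits. The relation $\mathit{Ver}$ requires equal border signs, and that the lower middle content result from the upper triple by one step in which the head does not cross a border.

Top dominoes are restricted to the triples occurring in initial configurations on words from $1^*20^*$, padded with any number of blanks. These configurations are characterized by their triples. Bottom left dominoes must show the accepting state in their middle cell. The flagged dominoes are the top dominoes whose middle cell holds the symbol 2.

The pictures are then the accepting computations on words $1^{n-1}2\,0^N$, padded to a sufficient common width, with the flag in column $n$. All three properties follow. ∎

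**Proof of Lemma 7.** The existence of tours is decidable in polynomial time by the chain criterion of Section 5.3. Assume that they exist.

At a constant $v$, call a pair $(A_1,A_2)$ of sets of letters *admissible* if
$$X(v)=\bigcup_{a\in A_1}c_1(a)\ \cup\bigcup_{b\in A_2}c_2(b),$$
and $A_i$ is empty, a singleton, or nonempty according as $v$ is absent from $G_i$, acyclic in $G_i$, or on a cycle of $G_i$.

The letters that a run uses at $v$ form an admissible pair. Conversely, a tour can visit all vertices on cycles as often as desired, so any choice of admissible pairs at all constants is realized by a run. Hence the existence of a run, and condition (a), can be decided by a check of constant size at each constant.

Assume that a run exists. Let $e_a\in\mathbb Z_3^A$ be the unit vector of the letter $a$. The *balance* of a run is the sum of these vectors over $w_1$, minus their sum over $w_2$. Suppose that all runs have balance zero. We prove (a) and (b).

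Let $v$ lie on a cycle of $G_i$, and let pass $i$ take the letters $a$ and $a'$ at $v$, possibly in different runs. Insert this cycle into some run, giving the new visits letters already used at their vertices. The additional visit of $v$ may carry either $a$ or $a'$, and both choices give runs. Their balances are equal, so $a=a'$.

Now let $v$ be acyclic in $G_i$, and let pass $i$ take letters $a\ne a'$ at $v$ in two runs. Suppose that $v$ is absent from the other digraph, or lies on one of its cycles. Then the other pass uses the same set of letters at $v$ in both runs. Replacing $a$ by $a'$ in the first run gives a run with a different balance, which is impossible.

Hence the other pass visits $v$ exactly once, with letters $b$ and $b'$ in the two runs. Replacing $(a,b)$ by $(a',b')$ in the first run gives a run, so $e_a-e_b=e_{a'}-e_{b'}$. In coordinate $a$, the right side is $0$ or $-1$, and the left side is $1$ unless $b=a$. Thus $b=a$ and $X(v)=c_1(a)\cup c_2(a)$, so $v$ is shared. This proves (a). Condition (b) follows by inserting a cycle into a run.

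It remains to decide whether all runs have balance zero. Given (a), condition (b) can be tested by reachability in the product of $G_i$ with the fixed group $\mathbb Z_3^A$. If (a) or (b) fails, an unbalanced run exists.

If both hold, then all runs have the same balance. Indeed, shared vertices contribute zero. Two walks inside a component that have the same endpoints contribute equally, as we see by closing both with the same return walk and applying (b). Moreover, all tours enter and leave each component at the same vertices. It therefore suffices to compute the balance of one run. ∎

**Proof of Lemma 8.** Take any two shared vertices $u,v$ that carry dominoes, with $u$ before $v$ in $W_1$. Mark them with $\triangleleft$ and $\triangleright$, and give colour 1 to all other shared vertices. This is a run in which each word contains each mark exactly once. It is not faulty, so none of (F1)–(F4) holds for $u,v$.

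Let $\mathsf{col}(u)$ be the number of symbols $\#$ before $u$ in $W_2$. By (F1), all shared vertices with left dominoes have the same value $c$ of $\mathsf{col}$. By (F2) and induction, the $j$-th vertex of every line of a free segment has $\mathsf{col}=c+j-1$.

By (F3), the $j$-th dominoes of two consecutive lines of a free segment satisfy $\mathit{Ver}$ whenever both exist. The two lines have the same length. Otherwise, at the end of the shorter line, $\mathit{Ver}$ would relate two dominoes of which exactly one is right, contrary to Lemma 6(1). Hence the lines of each free segment form a picture.

By (F4), distinct free segments have pictures with distinct indices. If there are $k\ge1$ free segments, one of them therefore has index at least $k$. Lemma 6(2) gives $k\le g(N)$ for some $N\le|W_1|$. If there are no free segments, take $N=0$. ∎

## C Limits of the Constructions

**Proof of Proposition 10.** Let the rules be $\sigma_1,\dots,\sigma_k$. A *match* of $\sigma_j$ is a homomorphic image in $D$ of its extensional body atoms. Since intensional atoms have no variables, the matches at different nodes of a proof tree can be chosen independently.

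Erase all extensional atoms from the program, and let $Y\subseteq\mathbb N^k$ be the set of vectors that count the rule applications in derivation trees of the answer predicate. For $I\subseteq[k]$, let $Y_I$ consist of the vectors in $Y$ whose nonzero coordinates are exactly those in $I$. Matches may be repeated. Hence $D$ is accepted iff, for some $I$ and some $\bar n\in Y_I$, every $\sigma_j$ with $j\in I$ has a match, and $D$ can be covered using at most $n_j$ matches of each $\sigma_j$.

By Dickson's lemma, the downward closure of $Y_I$ is a finite union of sets $\{\bar n\in\mathbb N^k\mid\bar n\le\bar b\}$ with $\bar b\in(\mathbb N\cup\{\infty\})^k$. For each such $\bar b$, the covering condition is first-order. It says that one can select at most $b_j$ matches of each rule with finite $b_j$, so that every fact lies in a selected match or in a match of a rule with $b_j=\infty$. Acceptance is thus defined by a first-order sentence, and is in AC⁰. ∎

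**Proof of Proposition 11.** Bellare and Goldwasser (1994) prove that, if EE ≠ NEE, there is a language $K\in\mathrm{NP}$ for which search does not reduce to decision. That is, for no NP relation defining $K$ can witnesses be found in polynomial time with an oracle for $K$. Such a language is nontrivial.

Fix a path query $Q$, viewed as an automaton. A *witness* for $(D,t)$ is a trace with accepted label that ends in $t$ and uses exactly $D$. It suffices to find witnesses in polynomial time with an oracle for $\mathsf{Why}[Q]$. An equivalence $K\equiv\mathsf{Why}[Q]$ would then transfer this search procedure to $K$.

Let $\pi$ be a trace that is empty or ends with a move. Give a fresh constant to each of its visits except the last, and let $\pi^\circ$ be the resulting set of facts. We maintain such a trace $\pi$ and a set $D'\subseteq D$ with two properties:

- the facts of $\pi$ together with $D'$ form $D$;
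- the pair $(\pi^\circ\cup D',t)$ is accepted.

Initially $\pi$ is empty and $D'=D$. Undoing the renaming turns a witness for $(\pi^\circ\cup D',t)$ into a witness for $(D,t)$.

No fact of $D'$ mentions a fresh constant. A witness for $(\pi^\circ\cup D',t)$ must therefore first traverse the path $\pi^\circ$. It then continues, from a state $q$ and a constant $v$, with a trace $\rho$ that uses exactly $D'$. If $\pi$ is nonempty, $v$ is its last constant. If $D'$ has no binary fact, a witness can be found by dynamic programming along the path, since each constant carries boundedly many unary facts.

Otherwise, consider the first move of $\rho$ after which the rest of $\rho$ no longer uses all of $D'$. Let $e$ be its fact, $q'$ the state reached, and $F\neq\emptyset$ the set of facts of $D'$ that are no longer used. Every member of $F$ is either $e$ or a unary fact on the source of $e$. There are thus polynomially many candidates for $(v,q,q',e,F)$.

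For each candidate, we search for a trace $\pi'$ in $D'$ that starts at $v$, leads from $q$ to $q'$, uses all of $F$, and ends with the move $e$. Since $F$ has bounded size, breadth-first search finds one of polynomial length if there is one.

For the correct candidate, $\pi\pi'$ and $D'\setminus F$ again have both properties, and the oracle identifies the candidates for which this holds. Each round shrinks $D'$, so the procedure ends after at most $|D|$ rounds. ∎
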